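\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}

\def\wfomc{\mbox{\sc wfomc}}
\def\bk{{\bm{k}}}
\def\ba{{\bm{a}}}
\def\bb{{\bm{b}}}
\def\Q{\mathbb{Q}}
\def\Z{\mathbb{Z}}
\def\N{\mathbb{N}}
\def\E{\mathbb{E}}
\def\A{\mathcal{A}}
\def\tO{\widetilde{O}}

\begin{document}

\title{Weighted Model Counting in C$^2$ with Cardinality Constraints: An Exponent that Depends Only on the Number of 1-Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{WFOMC: An exponent that depends only on the 1-types}
\institute{}
\maketitle

\begin{abstract}
For a universal two-variable sentence with $p$ valid 1-types, Weighted First-Order Model Counting (WFOMC) on $n$ elements has a closed form that can be evaluated in $\tO(n^{p+1})$ bit operations. In the known extensions of this result, the exponent grows with the thresholds of the counting quantifiers and with the cardinality constraints. We remove both dependencies. We give a closed form for the two-variable fragment with counting (C$^2$) that has one term for each term of the universal formula, and we evaluate it in $\tO(n^{p+1}+n^4)$ bit operations for any fixed thresholds and any fixed number of linear cardinality constraints. The best previous exponent was linear in the thresholds. For universal sentences we also lower the exponent itself, from $p+1$ to $\lceil p/2\rceil+2+\varepsilon$.
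\end{abstract}

\section{Introduction}

Models in Statistical Relational Learning describe a probability distribution over relational structures by a few weighted logical formulas. Partition functions and marginals of such models are instances of \emph{Weighted First-Order Model Counting} \cite{vdb11ijcai}. Given a sentence $\Theta$, a weight function $w$ and a domain of size $n$, the task is to compute
$$\wfomc(\Theta,w,n)=\sum_{\omega\models\Theta}w(\omega).$$
A sentence is \emph{domain-liftable} if this takes time polynomial in $n$. All sentences of the two-variable fragment FO$^2$ are domain-liftable \cite{vdb11,vdb14}. They remain so when cardinality constraints and counting quantifiers such as $\exists^{=\kappa}$ are added \cite{kuzelka21}.

Liftability says nothing about the degree of the polynomial. For a universal sentence with $p$ valid 1-types, the closed form of Beame et al.\ \cite{beame} has $O(n^{p-1})$ terms of $O(n^2)$ bits each, so it costs $\tO(n^{p+1})$ bit operations. (The notation $\tO$ hides polylogarithmic factors.) Malhotra and Serafini \cite{ms20} extend this closed form to cardinality constraints by adding summation indices, each of which raises the degree. Counting quantifiers raise it further, by an amount that grows with the thresholds $\kappa$. T\'oth and Ku\v{z}elka \cite{toth24} made this growth quadratic and asked whether it could be reduced, and Sun et al.\ \cite{sun26} made it linear.

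In this paper we show that the degree need not grow at all. The contributions are the following.
\begin{enumerate}
\item \emph{A closed form for C$^2$ with no new summation indices} (Theorem~\ref{thm:closed}). Each term is a Gaussian moment of a product of powers of constant-size polynomials.
\item \emph{Counting thresholds and cardinality constraints leave the exponent} (Theorem~\ref{thm:main}, the main result). For a C$^2$ sentence in normal form with $p$ valid 1-types, and any fixed Boolean combination of linear cardinality constraints, WFOMC takes $\tO(n^{p+1}+n^4)$ bit operations. The term $n^4$ matters only if $p\le2$ and a binary predicate is constrained. The algorithm returns the weight of every vector of 1-type cardinalities, and for that task the exponent $p+1$ is optimal.
\item \emph{For FO$^2$ the exponent can be halved} (Theorem~\ref{thm:half}). If only the total is wanted, a universal sentence needs $O(n^{\lceil p/2\rceil+2+\varepsilon})$ bit operations, with no assumption on its structure.
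\end{enumerate}

The sentence and the weights are fixed throughout, and all implied constants may depend on them. After reviewing related work, we treat universal formulas. We then derive the closed form for counting quantifiers, and show how to evaluate it under cardinality constraints. The last two technical sections cover arbitrarily nested quantifiers and weight functions that are not symmetric.

\section{Related work}

Liftability of FO$^2$ was established in \cite{vdb11,vdb14}, and the closed form in terms of 1-types is from \cite{beame}. Our starting point is the formula of Malhotra and Serafini \cite{ms20} for FO$^2$ with cardinality constraints. Besides the 1-type cardinalities, it sums over the number of pairs of elements that realise each assignment to the binary atoms. The same authors later covered counting quantifiers \cite{ms22}. Ku\v{z}elka \cite{kuzelka21} proved C$^2$ liftable by reducing counting quantifiers to cardinality constraints and removing those by interpolation, which costs a power of $n$ per constraint. The resulting exponent is exponential in the thresholds. As noted above, this dependence became quadratic in \cite{toth24} and linear in \cite{sun26}, which is the best bound we know of. These two bounds count arithmetic operations on long integers, whereas ours count bit operations.

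For universal sentences, van Bremen and Ku\v{z}elka \cite{fast} and Zheng et al.\ \cite{zheng26} lower the exponent when many 1-types interact identically with others. The exponent in \cite{zheng26} is a width parameter, which equals $p$ when the interaction coefficients are all distinct. Theorem~\ref{thm:half} also covers that worst case.

Several of our tools come from other areas. Counting graphs of bounded degree through finitely many power sums is classical, and Gessel \cite{gessel} used it to prove that the numbers of regular graphs are P-recursive. That conclusion fails for C$^2$, since $\forall x\exists^{=1}y.R(x,y)$ has $n^n$ models and $n^n$ is not P-recursive \cite{gerhold}. Writing the exponential of a quadratic form as a Gaussian integral is the Hubbard--Stratonovich transformation, and Gaussian integrals are a standard tool in graph enumeration \cite{biz,bmw}. Lemma~\ref{lem:deform} adapts the \emph{deformation recurrence} of Harvey \cite[Theorem~4.1]{harvey}, which extracts coefficients from a power of one polynomial. We extend it to products of powers, and to Gaussian moments, partial sums and congruences. Theorem~\ref{thm:half} combines the split-and-list idea (see \cite{williams}) with the multipoint evaluation algorithm of Kedlaya and Umans \cite{ku}.

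\section{WFOMC for Universal Formulas}

We use a finite vocabulary of unary and binary predicates, with equality, and the domain $C=\{1,\dots,n\}$, where $n\ge2$. A \emph{symmetric} weight function gives a rational weight $w(P,1)$ to each true ground atom of $P$ and $w(P,0)$ to each false one. The weight $w(\omega)$ is the product over all ground atoms. Scaling both weights of a predicate changes the count by a known factor, so we assume that the weights are integers. We put $0^0=1$. We freely use that integer multiplication, division and modular inversion, and multiplication of univariate integer polynomials, take quasi-linear time \cite{mca}.

Let $\Phi(x,y)$ be quantifier-free. A \emph{1-type} is a truth assignment to the atoms $P(x)$ and $R(x,x)$. It is \emph{valid} if it satisfies $\Phi(x,x)$. We number the valid 1-types $1,\dots,p$. A \emph{2-table} is a truth assignment to the atoms $R(x,y)$ and $R(y,x)$. Two 1-types $i,j$ and a 2-table $v$ decide every quantifier-free formula on a pair $x\ne y$. Such a triple $(i,j,v)$ is called a \emph{lifted interpretation} in \cite{ms20}. Let $\mathcal T_{ij}$ be the set of $v$ for which $(i,j,v)$ satisfies $\Phi(x,y)\land\Phi(y,x)$. Write $w_i$ and $w(v)$ for the product of the weights of the literals in $i$ and in $v$.

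The \emph{configuration} of a model is the vector $\bk=(k_1,\dots,k_p)$, where $k_i$ is the number of elements of type $i$. Put $|\bk|=\sum_ik_i$, $\bk(i,i)=\binom{k_i}{2}$, and $\bk(i,j)=k_ik_j$ for $i\ne j$. With $r_{ij}=\sum_{v\in\mathcal T_{ij}}w(v)$, the closed form of \cite{beame,ms20} is
\begin{equation}\label{eq:beame}
\wfomc(\forall x\forall y.\Phi,w,n)=\sum_{|\bk|=n}\binom{n}{\bk}\prod_i w_i^{k_i}\prod_{i\le j}r_{ij}^{\bk(i,j)}.
\end{equation}

This sum can be computed without visiting all its terms. We need the following result of Kedlaya and Umans \cite[Section~4]{ku}.

\begin{quote}
Fix $s\ge1$ and $\delta>0$. A polynomial over $\Z/M\Z$ in $s$ variables, of degree less than $d$ in each, can be evaluated at $N$ given points in $O\big((d^s+N)^{1+\delta}(\log M)^{1+\delta}\big)$ bit operations, deterministically.
\end{quote}

\begin{theorem}\label{thm:half}
Fix $p\ge3$ and $\varepsilon>0$. For any integers $w_i,r_{ij}$ of $O(\log n)$ bits, the sum in \eqref{eq:beame} can be computed in $O(n^{\lceil p/2\rceil+2+\varepsilon})$ bit operations. In particular, this bound holds for WFOMC of every universal FO$^2$ sentence with $p$ valid 1-types.
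\end{theorem}

\begin{proof}
Split the types into a set $I_1$ of size $\lfloor p/2\rfloor$ and a set $I_2$ of size $q=\lceil p/2\rceil$, and split $\bk=(\ba,\bb)$ accordingly. Let $f(\ba)$ be the term of \eqref{eq:beame} for the types $I_1$ alone, on a domain of size $|\ba|$. Define $g(\bb)$ in the same way from $I_2$. Put
$$g_m(X)=\sum_{|\bb|=m}g(\bb)\prod_{j\in I_2}X_j^{b_j},\qquad X_j(\ba)=\prod_{i\in I_1}r_{ij}^{a_i}\quad(j\in I_2).$$
The factors linking the two sets multiply to $\prod_jX_j(\ba)^{b_j}$, so the sum equals
\begin{equation}\label{eq:split}
\sum_{m=0}^n\binom nm\sum_{|\ba|=n-m}f(\ba)\,g_m(X(\ba)).
\end{equation}
Its absolute value is at most $2^E$ for an explicit integer $E=O(n^2\log n)$. It is therefore enough to compute it modulo
$$M=\Big(1+\prod_{r_{ij}\ne0}|r_{ij}|\Big)^{E+2}.$$
This modulus has $\tO(n^2)$ bits, and each $X_j(\ba)$ is either zero or a unit modulo $M$. There are $O(n^q)$ numbers $f(\ba)$, $g(\bb)$ and $X_j(\ba)$, and each costs $\tO(n^2)$.

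Fix $m$. There are $O(n^{q-1})$ points $X(\ba)$ with $|\ba|=n-m$. At the zero point, $g_m$ equals its constant term. For any other point $X$, let $X_j$ be its first nonzero coordinate. Since $g_m$ is homogeneous, $g_m(X)=X_j^m\,g_m(X/X_j)$, and $X/X_j$ has $j$-th coordinate $1$. For each of the $q$ values of $j$ we thus evaluate one polynomial in $q-1$ variables, of degree at most $n$, at $O(n^{q-1})$ points. By \cite{ku} with $\delta$ small enough, this costs $O(n^{q-1+2+\varepsilon})$. Summing over the $n+1$ values of $m$ gives the bound, which also covers the remaining arithmetic in \eqref{eq:split}. \qed
\end{proof}

\section{WFOMC for Counting Quantifiers}

For a finite set $S\subset\N$, the formula $\exists^{S}y.\Psi$ says that the number of $y$ satisfying $\Psi$ lies in $S$. This includes $\exists^{=\kappa}$ and $\exists^{\le\kappa}$. We consider sentences in the normal form
\begin{equation}\label{eq:nf}
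\Theta=\forall x\forall y.\Phi(x,y)\ \land\ \bigwedge_{l=1}^m\forall x.\big(\Gamma_l(x)\rightarrow\exists^{S_l}y.\Psi_l(x,y)\big),
\end{equation}
where $\Phi$, $\Gamma_l$ and $\Psi_l$ are quantifier-free. The usual conjuncts $\forall x\exists^{=\kappa}y.R(x,y)$ of \cite{kuzelka21,sun26} are a special case, and Section~\ref{sec:nested} reduces all of C$^2$ to \eqref{eq:nf}. The number $p$ still counts the valid 1-types of $\Phi$, so it does not depend on the sets $S_l$. To prepare for cardinality constraints, in this section the weights may be integer polynomials in a fixed tuple $t$ of indeterminates.

We mark witnesses by $m$-tuples of variables $z$ and $z'$. Writing $[\,\cdot\,]\in\{0,1\}$ for the truth value under $(i,j,v)$, define
$$W_{ij}(z,z')=\sum_{v\in\mathcal T_{ij}}w(v)\prod_{l=1}^m z_l^{[\Gamma_l(x)\land\Psi_l(x,y)]}\,(z'_l)^{[\Gamma_l(y)\land\Psi_l(y,x)]}.$$
Then $W_{ij}(z,z')=W_{ji}(z',z)$. From now on $r_{ij}=W_{ij}(0,0)$, which agrees with the earlier definition when $m=0$.

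Let $\A_i$ be the set of $\alpha\in\N^m$ that meet the following condition for every $l$. If type $i$ satisfies $\Gamma_l(x)$, then $\alpha_l$ plus the truth value of $\Psi_l(x,x)$ in $i$ lies in $S_l$. Otherwise $\alpha_l=0$. These sets are finite, so we can fix $D\ge1$ with $|\alpha|\le D$ for all their members. For a power series $f$ in $z$, let $\langle f\rangle_i$ be the sum of the coefficients of $z^\alpha$ over $\alpha\in\A_i$.

Fix a configuration $\bk$ and a map $\tau:C\to\{1,\dots,p\}$ that takes each value $i$ exactly $k_i$ times. Give each element $a$ its own $m$-tuple of variables $z_a$. For $B\subseteq C$, let $\langle\cdot\rangle_B$ apply $\langle\cdot\rangle_{\tau(a)}$ in the variables $z_a$, for every $a\in B$. Let $F(\bk)$ be the total weight of the models of $\Theta$ with configuration $\bk$.

\begin{lemma}\label{lem:gf}
$\displaystyle F(\bk)=\binom n\bk\prod_iw_i^{k_i}\,\Big\langle\prod_{a<b}W_{\tau(a)\tau(b)}(z_a,z_b)\Big\rangle_C$.
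\end{lemma}

\begin{proof}
By symmetry, the $\binom n\bk$ type assignments with configuration $\bk$ contribute equally. A model of $\forall x\forall y.\Phi$ with assignment $\tau$ is a choice of one table in $\mathcal T_{\tau(a)\tau(b)}$ for each pair $a<b$, that is, one term of the expanded product. In this term the exponent of the $l$-th variable of $z_a$ is $0$ if $\Gamma_l(a)$ is false. Otherwise it is the number of $b\ne a$ with $\Psi_l(a,b)$. So $\langle\cdot\rangle_C$ keeps exactly the models that satisfy the counting conjuncts. \qed
\end{proof}

\begin{example}\label{ex:run}
Consider $\forall x\forall y.\neg(R(x,y)\land R(y,x))\land\forall x\exists^{=1}y.R(x,y)$, whose models are the functions with no cycle of length one or two. There is one valid 1-type. With unit weights we have $W_{11}=1+z+z'$ and $\A_1=\{1\}$, and we may take $D=1$.
\end{example}

Lemma~\ref{lem:gf} uses $mn$ variables. We reduce this number to a constant by taking logarithms. Some care is needed because $r_{ij}$ may be zero. Put $e=D(D+1)$ and
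$$I=\{i:k_i>2e\},\quad B=\{a\in C:\tau(a)\notin I\},\quad\Delta=\{\alpha\in\N^m:1\le|\alpha|\le D\}.$$
The set $B$ has at most $2ep$ elements, and these keep their variables. For $i,j\in I$, take new indeterminates $u_{ij}=u_{ji}$ and define the power series
$$L_{ij}(z,z')=\log\Big(1+\frac{W_{ij}(z,z')-r_{ij}}{u_{ij}}\Big)=\sum_{\alpha,\beta}L_{ij}^{\alpha\beta}z^\alpha(z')^\beta.$$
We have $L_{ij}^{00}=0$ and $L_{ij}^{\alpha\beta}=L_{ji}^{\beta\alpha}$.

For $i\in I$ and $\alpha\in\Delta$, take two more variables $\xi_{i\alpha}$ and $\eta_{i\alpha}$. Let $\E$ be the linear map on polynomials that treats them as independent formal Gaussians of variance $1$ and $-1$. That is, $\E$ is multiplicative over distinct variables, sends odd powers to $0$, and satisfies
$$\E\,\xi^{2j}=(2j-1)!!,\qquad\E\,\eta^{2j}=(-1)^j(2j-1)!!.$$
For $i\in I$ define
\begin{align*}
Y_{i\alpha}&=\xi_{i\alpha}+\eta_{i\alpha}+\sum_{j\in I}\Big(k_jL_{ij}^{\alpha0}+\frac14\sum_{\beta\in\Delta}L_{ij}^{\alpha\beta}(\xi_{j\beta}-\eta_{j\beta})\Big),\\
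\widehat H_i&=\Big(\prod_{j\in I}u_{ij}^{e}\Big)\Big\langle\exp\Big(\sum_{\alpha\in\Delta}Y_{i\alpha}z^\alpha-\tfrac12L_{ii}(z,z)\Big)\prod_{b\in B}W_{i\tau(b)}(z,z_b)\Big\rangle_i.
\end{align*}

\begin{lemma}\label{lem:poly}
$\widehat H_i$ is a polynomial in $t$, $u$, $\xi$, $\eta$ and $(z_b)_{b\in B}$.
\end{lemma}

\begin{proof}
The only possible denominators are powers of $u_{ij}$ with $j\in I$. Since $W_{ij}-r_{ij}$ vanishes at $z=z'=0$, the coefficient $L_{ij}^{\alpha\beta}$ has degree at most $|\alpha|+|\beta|$ in $1/u_{ij}$. So in the argument of $\exp$, the coefficient of $z^\alpha$ ($\alpha\ne0$) has degree at most $|\alpha|+D\le(D+1)|\alpha|$ in each $1/u_{ij}$. The bound $(D+1)|\alpha|$ is additive in $\alpha$, so it also holds for the exponential. Only coefficients with $|\alpha|\le D$ are used, and $u_{ij}^e$ clears their denominators. \qed
\end{proof}

We may therefore define $H_i$ by substituting $u_{ij}=r_{ij}$ in $\widehat H_i$. Let $W_B$ be the product of $W_{\tau(a)\tau(b)}(z_a,z_b)$ over the pairs $a<b$ in $B$. For $i\ne j$ in $I$ put
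$$\bk^*(i,i)=\binom{k_i}2-ek_i,\qquad\bk^*(i,j)=k_ik_j-ek_i-ek_j.$$
These numbers are non-negative because $k_i,k_j\ge2e+1$.

\begin{theorem}\label{thm:closed}
For every sentence \eqref{eq:nf} we have $\wfomc(\Theta,w,n)=\sum_{|\bk|=n}F(\bk)$, where
\begin{equation}\label{eq:closed}
F(\bk)=\binom n\bk\prod_{i=1}^pw_i^{k_i}\prod_{\substack{i\le j\\ i,j\in I}}r_{ij}^{\bk^*(i,j)}\ \Big\langle\E\Big[W_B\prod_{i\in I}H_i^{k_i}\Big]\Big\rangle_B.
\end{equation}
\end{theorem}

\begin{proof}
We work over $\Q[t,u,u^{-1}]$, modulo all monomials $z_a^\alpha$ with $|\alpha|>D$. This does not affect $\langle\cdot\rangle_C$, and it makes every exponential below a finite sum. In Lemma~\ref{lem:gf}, for $i,j\in I$, replace $W_{ij}$ by
$$\widehat W_{ij}=W_{ij}-r_{ij}+u_{ij}=u_{ij}\exp L_{ij}.$$
Let $P_{i\alpha}=\sum_{\tau(a)=i}z_a^\alpha$, so that $P_{i0}=k_i$. Summing over ordered pairs and removing the diagonal gives
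\begin{align}
\sum_{\substack{a<b\\a,b\notin B}}L_{\tau(a)\tau(b)}(z_a,z_b)
={}&\frac12\sum_{i,j\in I}\sum_{\alpha,\beta\in\Delta}L_{ij}^{\alpha\beta}P_{i\alpha}P_{j\beta}
+\sum_{i,j\in I}\sum_{\alpha\in\Delta}k_jL_{ij}^{\alpha0}P_{i\alpha}\nonumber\\
&-\frac12\sum_{a\notin B}L_{\tau(a)\tau(a)}(z_a,z_a).\label{eq:quad}
\end{align}
For nilpotent $P$ and $Q$ that do not involve $\xi,\eta$, the definition of $\E$ gives $\E\exp(\xi P)=\exp(P^2/2)$ and $\E\exp(\eta P)=\exp(-P^2/2)$. Hence
\begin{equation}\label{eq:hs}
\E\exp\big((\xi+\eta)P+(\xi-\eta)Q\big)=\exp\frac{(P+Q)^2-(P-Q)^2}{2}=\exp(2PQ).
\end{equation}
The first sum on the right of \eqref{eq:quad} equals $\sum_{j,\beta}2P_{j\beta}Q_{j\beta}$, where $Q_{j\beta}=\frac14\sum_{i\in I,\alpha\in\Delta}L_{ij}^{\alpha\beta}P_{i\alpha}$. We exponentiate \eqref{eq:quad} and apply \eqref{eq:hs} for each $(j,\beta)\in I\times\Delta$, with the variables $\xi_{j\beta},\eta_{j\beta}$. Apart from the diagonal terms, the exponent becomes linear in the power sums, and the coefficient of $P_{i\alpha}$ is $Y_{i\alpha}$. So the product of the $\widehat W_{\tau(a)\tau(b)}(z_a,z_b)$ over the pairs outside $B$ equals
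$$\prod_{\substack{i\le j\\i,j\in I}}u_{ij}^{\bk(i,j)}\cdot\E\prod_{a\notin B}\exp\Big(\sum_{\alpha\in\Delta}Y_{\tau(a)\alpha}z_a^\alpha-\tfrac12L_{\tau(a)\tau(a)}(z_a,z_a)\Big).$$
The remaining pairs contribute $W_B\prod_{a\notin B}\prod_{b\in B}W_{\tau(a)\tau(b)}(z_a,z_b)$.

Under $\E$ the product now splits into $W_B$ and one factor for each $a\notin B$, and $z_a$ occurs only in the factor of $a$. Coefficient extraction commutes with $\E$, and $\langle\cdot\rangle_{\tau(a)}$ turns this factor into $\widehat H_{\tau(a)}/\prod_{j\in I}u_{\tau(a)j}^e$. These denominators lower the exponent of $u_{ij}$ from $\bk(i,j)$ to $\bk^*(i,j)$. The modified bracket of Lemma~\ref{lem:gf} therefore equals
$$\prod_{\substack{i\le j\\ i,j\in I}}u_{ij}^{\bk^*(i,j)}\Big\langle\E\Big[W_B\prod_{i\in I}\widehat H_i^{k_i}\Big]\Big\rangle_B.$$
By Lemma~\ref{lem:poly} and $\bk^*(i,j)\ge0$, this is an identity between polynomials in $u$. We can thus substitute $u_{ij}=r_{ij}$, even if $r_{ij}=0$. This turns $\widehat W_{ij}$ back into $W_{ij}$ and gives \eqref{eq:closed}. \qed
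\end{proof}

\begin{example}[Example~\ref{ex:run} cont'd]
Here $e=2$, so $B=\emptyset$ for $n\ge5$. At $u_{11}=1$ we have $L_{11}^{10}=1$ and $L_{11}^{11}=-1$, and so $H_1=n-1+(3\xi+5\eta)/4$. The last summand is a formal Gaussian of variance $(9-25)/16=-1$. The number of models is
$$\E\,H_1^n=\sum_j(-1)^j\binom n{2j}(2j-1)!!\,(n-1)^{n-2j}.$$
For $n=5$ this is $1024-640+60=444$. Indeed, there are $300$, $120$ and $24$ such functions whose unique cycle has length $3$, $4$ and $5$, respectively.
\end{example}

\section{WFOMC for Cardinality Constraints}

Let $|P|$ be the number of true ground atoms of $P$. A \emph{basic constraint} has the form $\lambda\le M$ or $\lambda\equiv M\pmod\mu$, where $\lambda$ is an integer linear combination of the numbers $|P|$. A \emph{cardinality constraint} $\rho$ is a Boolean combination of basic constraints, which we index by $g=1,\dots,c$. Equations are a special case. The forms $\lambda_g$ and the moduli $\mu_g$ are fixed. The right-hand sides $M_g$ are integers of $O(\log n)$ bits and may be part of the input.

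Using $-|P|=|\neg P|-n^{\mathrm{arity}(P)}$ and shifting $M_g$, we write each $\lambda_g$ as a combination of the $|P|$ and $|\neg P|$ with non-negative coefficients. We then multiply $w(P,1)$ and $w(P,0)$ by the corresponding powers of an indeterminate $t_g$. A model $\omega$ now has weight $w(\omega)\prod_gt_g^{\lambda_g(\omega)}$, and imposing $\rho$ amounts to applying a linear functional to \eqref{eq:closed}.

The number of variables in \eqref{eq:closed} grows with $D$ and $c$. Expanding the powers would thus bring both parameters back into the exponent. We avoid this by using a property shared by all the functionals involved. Call a linear map $\Lambda:\Q[X]\to\Q$ \emph{elementary} if it appears in the following table, where $[\,\cdot\,]$ is again a truth value.
$$
\begin{array}{l@{\quad}l@{\quad}l@{\quad}l}
\hline
&\Lambda(X^j)&\varphi&\chi\\\hline
\text{Gaussian, }\sigma=\pm1&\sigma^{j/2}(j-1)!!\text{ for even }j,\text{ else }0&1&\sigma X\\
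\text{coefficient}&[j=M]&X&M\\
\text{partial sum}&[j\le M]&X(1-X)&M(1-X)\\
\text{congruence}&[j\equiv M\bmod\mu]&1-X^\mu&0\\\hline
\end{array}
$$

\begin{lemma}\label{lem:parts}
Each elementary functional satisfies $\Lambda(\varphi f')=\Lambda(\chi f)$ for all $f\in\Q[X]$.
\end{lemma}

\begin{proof}
Take $f=X^j$. In the first row the claim is the moment recurrence $\Lambda(X^{j+1})=\sigma j\Lambda(X^{j-1})$. In the second it is $j[j=M]=M[j=M]$. The third reduces to the second, because there $\Lambda((1-X)X^j)=[j=M]$. In the fourth, $\Lambda$ vanishes on all multiples of $1-X^\mu$. \qed
\end{proof}

A \emph{product functional} on $\Q[X_1,\dots,X_s]$ is a linear map with $\Lambda(\prod_\nu X_\nu^{j_\nu})=\prod_\nu\Lambda_\nu(X^{j_\nu})$, where each $\Lambda_\nu$ is elementary. The next lemma evaluates it on a product of large powers, with an exponent that does not depend on $s$. As in \cite{harvey}, we start from a power of a simple polynomial $G$ and exchange its factors one at a time.

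\begin{lemma}\label{lem:deform}
Fix $s$, fix $q,\delta\ge1$, and fix the kinds and moduli of $\Lambda_1,\dots,\Lambda_s$. Let $N\ge2$, and let $\Lambda$ be such a product functional whose parameters $M$ have $O(\log N)$ bits. After a precomputation of $\tO(N^2)$ bit operations that depends only on $\Lambda$ and $N$, the value
$$\Lambda\big(KH_1^{N_1}\cdots H_q^{N_q}\big)$$
can be computed in $\tO(N)$ bit operations. This holds for all $0\le N_l\le N$ and all polynomials $K,H_1,\dots,H_q$ of total degree at most $\delta$ with rational coefficients of $O(\log N)$ bits.
\end{lemma}

\begin{proof}
Let $\varphi_\nu,\chi_\nu\in\Q[X_\nu]$ be the polynomials of $\Lambda_\nu$ in the table, and let $\vartheta_\nu=\varphi_\nu\,\partial/\partial X_\nu$. By Lemma~\ref{lem:parts}, every polynomial $f$ satisfies
\begin{equation}\label{eq:parts}
\Lambda(\vartheta_\nu f)=\Lambda(\chi_\nu f).
\end{equation}
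Put $d=q\delta+2$ and
$$G=s+1+\sum_{\nu=1}^sX_\nu^d,\qquad b_\nu=\vartheta_\nu G=d\,\varphi_\nu X_\nu^{d-1}.$$
The polynomial $b_\nu$ involves only $X_\nu$ and has degree $d_\nu=d-1+\deg\varphi_\nu$. Let $h=d+\sum_\nu d_\nu$, and let $\mathcal M$ be the set of monomials of total degree at most $h$. Its size is constant.

\paragraph{Decomposition.}
We claim that each $f\in\mathcal M$ can be written as
\begin{equation}\label{eq:dec}
f=f_0G+\sum_{\nu=1}^sf_\nu b_\nu,\qquad\deg f_0\le h-d,\quad\deg f_\nu\le h-d_\nu.
\end{equation}
All complex roots of each $b_\nu$ have modulus at most $1$, so $|G|\ge1$ at every common zero of $b_1,\dots,b_s$. By the Nullstellensatz, $G$ is invertible modulo the ideal $J=(b_1,\dots,b_s)$. The monomials of degree less than $d_\nu$ in each $X_\nu$ form a basis of the quotient by $J$. Let $f_0$ be the representative of $fG^{-1}$ in this basis. Then $\deg f_0\le h-d$, and $f-f_0G$ is an element of $J$ of degree at most $h$. Dividing it successively by the univariate polynomials $b_\nu$ never raises the total degree and leaves remainder zero. This proves \eqref{eq:dec}. These decompositions depend only on the fixed data.

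\paragraph{Recurrence.}
For $0\le j\le N$ define
$$V_j=\prod_{l=1}^qH_l^{\max(0,N_l-j)},\qquad U_j=G^jV_j,\qquad\bm y_j=\big(\Lambda(fU_j)\big)_{f\in\mathcal M}.$$
Then $U_N=G^N$ and $U_0=\prod_lH_l^{N_l}$. Since $\deg K\le h$, the required value is a linear combination of the entries of $\bm y_0$.

Fix $j\ge1$. With $l$ and $l'$ ranging over the indices whose exponent is at least $j$, put
$$T=\prod_lH_l,\qquad T_\nu=\sum_l(N_l-j+1)(\vartheta_\nu H_l)\prod_{l'\ne l}H_{l'}.$$
Then $V_{j-1}=TV_j$ and $\vartheta_\nu V_{j-1}=T_\nu V_j$. Also $\deg T\le d-2$ and $\deg T_\nu\le d_\nu-2$. We have $GU_{j-1}=TU_j$, and the product rule gives
$$\vartheta_\nu\big(f_\nu G^jV_{j-1}\big)=(\vartheta_\nu f_\nu)TU_j+jf_\nu b_\nu U_{j-1}+f_\nu T_\nu U_j.$$
By \eqref{eq:parts}, $\Lambda$ sends the left-hand side to $\Lambda(\chi_\nu f_\nu TU_j)$. We solve for $\Lambda(f_\nu b_\nu U_{j-1})$ and use \eqref{eq:dec}, obtaining
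\begin{equation}\label{eq:rec}
\Lambda(fU_{j-1})=\Lambda\Big(\Big(f_0T+\frac1j\sum_{\nu=1}^s\big((\chi_\nu f_\nu-\vartheta_\nu f_\nu)T-f_\nu T_\nu\big)\Big)U_j\Big).
\end{equation}
The polynomials $f_0T$, $(\vartheta_\nu f_\nu)T$ and $f_\nu T_\nu$ have degree at most $h-2$. The polynomial $\chi_\nu f_\nu T$ has degree at most $1+(h-d_\nu)+(d-2)\le h$. So \eqref{eq:rec} says that $\bm y_{j-1}=A_j\bm y_j$, where $A_j$ is a matrix of constant size. Its entries are rationals of $O(\log N)$ bits, computable in polylogarithmic time. The only division is by $j$, so no assumption on the $H_l$ is needed.

\paragraph{Initial values.}
For $f=\prod_\nu X_\nu^{\gamma_\nu}\in\mathcal M$, the multinomial theorem shows that $\Lambda(fG^N)/N!$ is the coefficient of $\zeta^N$ in
$$\exp\big((s+1)\zeta\big)\prod_{\nu=1}^s\ \sum_{j\ge0}\Lambda_\nu\big(X^{\gamma_\nu+dj}\big)\frac{\zeta^j}{j!}.$$
Truncate each of the $s+1$ series at degree $N$ and multiply it by $N!$. This gives integer polynomials with coefficients of $O(N\log N)$ bits, which can be built and multiplied in $\tO(N^2)$ bit operations. This is the precomputation. It yields $\bm y_N$, whose entries have $O(N\log N)$ bits.

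\paragraph{Cost.}
Write each $A_j$ as an integer matrix over a denominator of $O(\log N)$ bits, and form $A_1\cdots A_N$ by a balanced product tree. A product of $\ell$ consecutive factors has $O(\ell\log N)$ bits. So each of the $O(\log N)$ levels costs $\tO(N)$, and so does the final step $\bm y_0=A_1\cdots A_N\bm y_N$. \qed
\end{proof}

Let $F_\rho(\bk)$ be the total weight, under the original $w$, of the models of $\Theta\land\rho$ with configuration $\bk$.

\begin{theorem}\label{thm:main}
Let $\Theta$ be a sentence of the form \eqref{eq:nf} with $p$ valid 1-types, let $w$ be a symmetric weight function, and let $\rho$ be a cardinality constraint. All the numbers $F_\rho(\bk)$ with $|\bk|=n$, and their sum $\wfomc(\Theta\land\rho,w,n)$, can be computed deterministically in
$$\tO(n^{p+1}+n^4)$$
bit operations. If $\rho$ mentions no binary predicate, $\tO(n^{p+1})$ bit operations suffice.
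\end{theorem}

\begin{proof}
The indicator of $\rho$ is a fixed multilinear integer polynomial in the indicators of its basic constraints. Each monomial corresponds to a product functional in $t$. It acts on $t_g$ as a partial sum or a congruence if the $g$-th constraint occurs in the monomial. Otherwise it acts as evaluation at $1$, which is the congruence functional with $\mu=1$. So $F_\rho(\bk)$ is a fixed linear combination of product functionals applied to the polynomial $F(\bk)$.

Call $(\min(k_i,2e+1))_{i\le p}$ the \emph{shape} of $\bk$. There are constantly many shapes. Up to renaming the elements of $B$, the shape determines $I$, the polynomial $W_B$ and the list of variables $t,\xi,\eta,(z_b)_{b\in B}$. For a given shape, each $H_i$ has bounded degree, and its coefficients are fixed rational polynomials in $(k_j)_{j\in I}$. They therefore have $O(\log n)$ bits. The map $\E$ is a product of Gaussian functionals, and $\langle\cdot\rangle_B$ is a sum of constantly many products of coefficient functionals.

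By Theorem~\ref{thm:closed}, $F_\rho(\bk)/\binom n\bk$ is thus a fixed linear combination of values
\begin{equation}\label{eq:term}
\Lambda\Big(W_B\prod_iw_i^{k_i}\prod_{\substack{i\le j\\i,j\in I}}r_{ij}^{\bk^*(i,j)}\prod_{i\in I}H_i^{k_i}\Big),
\end{equation}
where the product functionals $\Lambda$ depend on $\bk$ only through its shape. All exponents lie between $0$ and $n^2$, so Lemma~\ref{lem:deform} applies with $N=n^2$. There are constantly many precomputations, each of cost $\tO(n^4)$. After them, each of the $O(n^{p-1})$ configurations costs $\tO(n^2)$. The results are integers of $O(n^2)$ bits, and adding them costs $O(n^{p+1})$.

If $\rho$ mentions no binary predicate, its truth is determined by $\bk$. We then discard the configurations that violate it and use no variables $t$. Now $w_i$ and $r_{ij}$ are integers, so their powers can be taken out of \eqref{eq:term} and computed in $\tO(n^2)$ bit operations. Lemma~\ref{lem:deform} applies to the rest with $N=n$, and its precomputation costs $\tO(n^2)$. \qed
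\end{proof}

\begin{example}[Example~\ref{ex:run} cont'd]
Replace $\exists^{=1}$ by $\exists^{=\kappa}$, and add the conjunct $\forall x\exists^{\le\kappa'}y.R(y,x)$. We still have $p=1$, so the models can be counted in $\tO(n^2)$ bit operations for all fixed $\kappa$ and $\kappa'$. With any fixed number of such relations, and any cardinality constraint linking them, $p$ is still $1$ and the cost is $\tO(n^4)$.
\end{example}

For universal sentences with many types and few constraints, it is better to combine Theorem~\ref{thm:half} with interpolation, used as in \cite{kuzelka21}.

\begin{corollary}[of Theorem~\ref{thm:half}]\label{cor:half}
Let $\Theta$ be universal with $p\ge3$ valid 1-types. Let $\rho$ have $c_1$ basic constraints that mention only unary predicates, and $c_2$ others. Then $\wfomc(\Theta\land\rho,w,n)$ can be computed in $O(n^{\lceil p/2\rceil+2+c_1+2c_2+\varepsilon})$ bit operations.
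\end{corollary}

\begin{proof}
With the marked weights, \eqref{eq:beame} is a polynomial of degree at most $N_g$ in $t_g$. Here $N_g=O(n)$ for the first $c_1$ constraints and $N_g=O(n^2)$ for the others. We must apply constantly many product functionals to it. On polynomials of degree at most $N_g$ we have $\Lambda_g(f)=\sum_{j=0}^{N_g}\Lambda_g(\ell_j)f(j)$, where the $\ell_j$ are the Lagrange polynomials of the nodes $0,\dots,N_g$. Each $N_g!\,\ell_j$ has integer coefficients of $\tO(N_g)$ bits and costs $\tO(N_g^2)$ by a product tree. So all the numbers $\Lambda_g(\ell_j)$ cost $\tO(N_g^3)$, which is within the bound. It remains to evaluate \eqref{eq:beame} at $O(n^{c_1+2c_2})$ integer points. At each of them $w_i$ and $r_{ij}$ have $O(\log n)$ bits, so Theorem~\ref{thm:half} applies. \qed
\end{proof}

\section{WFOMC for Existential and Nested Quantifiers}\label{sec:nested}

A general C$^2$ sentence may nest the quantifiers $\forall$, $\exists$, $\exists^{=\kappa}$, $\exists^{\le\kappa}$ and $\exists^{\ge\kappa}$ freely. We check that passing to the normal form does not let the thresholds into $p$. The cancellation by a weight $-1$ is the device of \cite{vdb14}.

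\begin{lemma}\label{lem:nf}
Let $\Theta_0$ be a C$^2$ sentence with $q$ quantifiers, over a vocabulary of $u$ predicates. There is a sentence $\Theta$ of the form \eqref{eq:nf}, with at most $2^u3^q$ valid 1-types, and an extension of $w$ to its new predicates, such that $\wfomc(\Theta\land\rho,w,n)=\wfomc(\Theta_0\land\rho,w,n)$ for all $n$ and all $\rho$ over the original vocabulary. If $\Theta_0$ is in FO$^2$, then $\Theta$ can be taken universal.
\end{lemma}

\begin{proof}
Each quantifier can be written with one $\exists^S$ and negation. For instance, $\forall y.\Psi$ is $\exists^{\{0\}}y.\neg\Psi$, and $\exists^{\ge\kappa}y.\Psi$ is $\neg\exists^{\{0,\dots,\kappa-1\}}y.\Psi$. Working from the inside out, replace each subformula $\exists^{S_l}y.\Psi_l(x,y)$ by $A_l(x)$, where $A_l$ is a new predicate, and add the definition
$$\forall x.\big(A_l(x)\leftrightarrow\exists^{S_l}y.\Psi_l(x,y)\big).$$
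Subformulas that bind $x$ are treated symmetrically. If the subformula is closed, then $A_l$ is constant on the domain and its argument is immaterial. Close the remaining quantifier-free formula universally. The models of the result are exactly the models of $\Theta_0$, each expanded in a unique way.

Now take new predicates $B_l$ and replace the $l$-th definition by
$$\forall x.\big(A_l(x)\rightarrow B_l(x)\big)\ \land\ \forall x.\big(B_l(x)\rightarrow\exists^{S_l}y.\Psi_l(x,y)\big).$$
Give weight $-1$ to the true atoms of $A_l$ and $B_l$, and weight $1$ to the false ones. Fix an interpretation of all predicates except the $B_l$. For an element $a$, let $\gamma\in\{0,1\}$ be the truth value of $\exists^{S_l}y.\Psi_l(a,y)$, and sum the joint weight of $A_l(a)$ and $B_l(a)$ over the permitted values of $B_l(a)$. The sum is $\gamma$ if $A_l(a)$ is true, and $1-\gamma$ if it is false. This is the indicator of the definition at $a$, so the count is preserved.

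The pair $(A_l(x),B_l(x))$ takes at most three values in a valid 1-type, which gives the bound. For FO$^2$ every $S_l$ is $\{0\}$, and the second conjunct is equivalent to $\forall x\forall y.(B_l(x)\rightarrow\neg\Psi_l(x,y))$. \qed
\end{proof}

\begin{corollary}[of Theorem~\ref{thm:main}]
For a C$^2$ sentence with $u$ predicates and $q\ge1$ quantifiers, WFOMC under any cardinality constraint takes $\tO(n^{2^u3^q+1})$ bit operations, whatever the thresholds are.
\end{corollary}

\section{Weight Functions on Configurations}

Malhotra and Serafini \cite{ms20} observed that a closed form allows each term to carry an arbitrary weight, which goes beyond symmetric weight functions. Theorem~\ref{thm:main} keeps this freedom for weights that depend on the configuration. If $w'(\bk)$ is an integer computable in $\tO(n^2)$ bit operations, then $\sum_{\bk}w'(\bk)F_\rho(\bk)$ is computable within the bounds of that theorem.

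It also applies to count distributions. Suppose that we want the weight of the models in which given quantifier-free formulas $\alpha_1,\dots,\alpha_c$ have prescribed numbers of true groundings. We name each $\alpha_g$ by a new predicate of weight $1$ and constrain its cardinality. Each valid 1-type extends uniquely to these predicates. So $p$, and with it the bound $\tO(n^{p+1}+n^4)$, is the same for every $c$.

For the task of listing the weights of all configurations, the exponent $p+1$ cannot be lowered.

\begin{proposition}
For every $p\ge1$ there is a universal sentence with $p$ valid 1-types for which, under unit weights, the binary expansions of the numbers $F(\bk)$ have total length $\Omega(n^{p+1})$.
\end{proposition}

\begin{proof}
Say that each element satisfies exactly one of $p$ unary predicates and that $R$ is irreflexive. Then $F(\bk)=\binom n\bk2^{n(n-1)}$ for each of the $\binom{n+p-1}{p-1}$ configurations. \qed
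\end{proof}

This lower bound concerns the list only. Theorem~\ref{thm:half} shows that its sum can be cheaper.

\section{Conclusion}

We have given a closed form for WFOMC in C$^2$ that is indexed by 1-type configurations alone, together with a recurrence that evaluates each term in $\tO(n^2)$ bit operations under any fixed linear cardinality constraint. As a result, the exponent of the domain size depends neither on the counting thresholds nor on the number of constraints. This answers the question of \cite{toth24}. For FO$^2$ we have also roughly halved the worst-case exponent.

These results are asymptotic. The matrices of Lemma~\ref{lem:deform} grow quickly with the thresholds, and we make no claim about running times on small domains. We leave open whether the exponent $p/2+O(1)$ can be reached in the presence of counting quantifiers.

\end{document}
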